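# PAC Guarantees for Full Conformal Prediction and the Jackknife+ using Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A reach set or prediction region is computed once and then used many times, so its coverage should be guaranteed conditionally on the sample. A calibration set provides such a guarantee. Full (transductive) conformal prediction and the jackknife+ need no calibration set, but they have no such guarantee in general, and the known positive results assume a stable algorithm or a specific data model. We show that stability is unnecessary when the nonconformity function is the loss that the fit minimizes. If the superlevel sets of the loss have VC dimension $V$, the conditional coverage error of full conformal prediction on $N$ samples exceeds its nominal level by $O(\sqrt{V/N})$. This holds for every distribution and every penalty, convex or not, with exponentially high confidence and with adversarial outliers. The rate is optimal. Up to logarithms, the jackknife+ satisfies the same bound, without its usual factor of two. Finally, we go beyond the VC bound for the Christoffel function with $s$ monomials. On average over nearby sample sizes, its transductive region is valid once $N\gg s$, while the plug-in sublevel set can require nearly $s^2$ samples.

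## 1. Introduction

Data-driven reachability approximates the reachable states of a system by a set learned from $N$ sampled states. The guarantee one needs is *probably approximately correct* (PAC): with probability $1-\delta$ over the sample, the set contains all but a fraction $\epsilon$ of the state distribution. In conformal prediction this is called training-conditional coverage.

Two such guarantees are available for sublevel sets of the empirical Christoffel polynomial. Devonport et al. (2021) use all samples for both the polynomial and its threshold, and pay a VC dimension. Tebjou et al. (2023) choose the threshold on a calibration set and obtain a dimension-free bound. They also propose a transductive version, which refits the polynomial with each query point included. They state, without proof, that the same bound holds for it.

This raises a question that extends well beyond Christoffel functions. Can a VC dimension certify a transductive region, although every query point is judged by a different fitted model? For arbitrary fitting rules it cannot (Example 3). We show that it can for every empirical risk minimizer.

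**Related Work.** Split conformal prediction is PAC (Vovk, 2012). At nominal level $\alpha$, full conformal prediction has marginal coverage $1-\alpha$ (Vovk et al., 2005). The jackknife+ has marginal coverage $1-2\alpha$; this is tight in general, and improves to nearly $1-\alpha$ for stable algorithms and inflated intervals (Barber et al., 2021). Bian and Barber (2023) proved that neither method is PAC without further assumptions.

Later positive results rest on stability. Liang and Barber (2025) bound the conditional error of inflated regions, with a failure probability polynomial in the stability parameter. Pournaderi and Xiang (2024) treat uniformly stable algorithms. Amann (2025) removes the inflation asymptotically, assuming stability and a bounded score density. Gibbs and Candès (2025) analyse regularized regression in an elliptical model with dimension proportional to $N$, a regime that our bounds do not cover. The sequential method of Cheng et al. (2026) is PAC at level $1-2\alpha$, and again uses stability to reach $1-\alpha$.

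We know of no earlier distribution-free PAC guarantee at the nominal level for the unmodified full conformal or jackknife+ regions of general risk minimizers, or even of least squares. Techniques that we borrow are credited where they are used.

**Contributions.**

- Full conformal prediction is PAC for every empirical risk minimizer over a VC class, with no stability, convexity, density or inflation (Theorem 2).
- For the same algorithms, the jackknife+ has conditional coverage $1-\alpha-\tilde O(\sqrt{V/N})$, so the factor of two disappears (Theorem 3).
- The rate $\sqrt{V/N}$ is optimal. For selection among $K$ models, we determine the worst-case failure probability of full conformal prediction within a factor of 12 (Theorem 4).
- The guarantee for full conformal prediction survives outliers that are chosen after seeing the data and that enter the fit (Theorem 5).
- For the Christoffel function, $N\gg s$ samples suffice on average over sample sizes (Theorem 7). In degree one this is necessary, the dimension-free claim of Tebjou et al. is false, and the plug-in set needs nearly $s^2$ samples (Propositions 8 and 9).

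**Structure of the paper.** Section 2 defines the regions. Section 3 proves the general guarantees and their sharpness. Section 4 treats outliers, and Section 5 the sample size required by the Christoffel function.

## 2. Set Approximation with Fitted Nonconformity Functions

### 2.1 Preliminaries

Let $\mu$ be a probability measure on a space $\mathcal X$, for instance the distribution of reached states. Let $\mathcal D=\{x^1,\dots,x^N\}$ be an i.i.d. sample, $N\ge2$, with empirical measure $\hat\mu$. Data sets are multisets, and $\mathcal D+x$ and $\mathcal D-x^i$ denote insertion and deletion. The letters $c,C$ denote positive absolute constants. All functions and suprema below are assumed measurable.

We use three standard facts about a class $\mathcal G$ of sets.

**(V1)** If $\mathcal G$ has VC dimension at most $V$, with $1\le V\le N$, it has at most $(2eN/V)^V$ traces on any $2N$ points.

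**(V2)** If $\mathcal G$ has VC dimension at most $V$, then $\mathbb E\sup_{A\in\mathcal G}|\mu(A)-\hat\mu(A)|\le C\sqrt{V/N}$ (Vershynin, 2018, Thm. 8.3.23). By bounded differences, the supremum exceeds its mean by more than $\sqrt{\log(1/\delta)/(2N)}$ with probability at most $\delta$.

**(V3)** If $\mathcal G$ has at most $G$ traces on any $2N$ points and $g>0$, then with probability at least $1-8Ge^{-Ng/4}$,
$$|\mu(A)-\hat\mu(A)|\le\sqrt{g\,\min\{\mu(A),\hat\mu(A)\}}+g\qquad\text{for all }A\in\mathcal G .$$
This is the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Thm. 5.1).

### 2.2 Empirical Risk Minimizers

Fix a parameter set $\Theta$, a loss $\ell:\Theta\times\mathcal X\to\mathbb R$ and a penalty $R:\Theta\to\mathbb R$. For a data set $S$, let $\theta(S)$ be a minimizer of
$$L_S(\theta)=R(\theta)+\sum_{x\in S}\ell(\theta,x).$$
We assume that a minimizer exists and is selected as a function of the multiset $S$. The nonconformity function is $\ell(\theta(S),\cdot)$. Composing it with an increasing function changes none of the regions below.

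Let $\mathcal H$ be the class of superlevel sets $\{\ell(\theta,\cdot)\ge t\}$ and $\{\ell(\theta,\cdot)>t\}$, for $\theta\in\Theta$ and $t\in[-\infty,\infty]$. Let $V$, with $1\le V\le N$, bound its VC dimension. For $\delta\in(0,1)$ put
$$\gamma=\frac4N\Bigl(V\log\frac{2eN}{V}+\log\frac{16}{\delta}\Bigr).$$

**Example 1 (Christoffel function).** Let $v(x)$ be the vector of the $s=s(d)=\binom{n+d}{n}$ monomials of degree at most $d\geq1$ in $x\in\mathbb R^n$. Put
$$M_S=\sum_{x\in S}v(x)v(x)^\top,\qquad g_S(x)=v(x)^\top M_S^{-1}v(x).$$
Up to the factor $|S|$, the function $g_S$ is the empirical Christoffel polynomial.

Let $\Theta$ be the positive definite matrices, $\ell(\theta,x)=v(x)^\top\theta v(x)$ and $R(\theta)=-\log\det\theta$. When $M_S$ is invertible, $\theta(S)=M_S^{-1}$, so $g_S$ is the loss of an empirical risk minimizer. The losses are polynomials of degree at most $2d$, so the VC dimension is at most $s(2d)$.

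The plug-in set of Devonport et al. is
$$\hat S=\{x: g_{\mathcal D}(x)\le\max_i g_{\mathcal D}(x^i)\}.\tag{1}$$
Its complement lies in $\mathcal H$ and contains no sample, so (V3) gives $\mu(\hat S)\ge1-\gamma$ with probability $1-\delta$. Since (V3) is uniform over $\mathcal H$, the reuse of samples questioned by Tebjou et al. does no harm here.

**Example 2 (Regression).** Let $x$ consist of $k$ covariates and a response, and let $\ell$ be the squared residual of a linear fit. Superlevel sets are unions of two half-spaces. Hence $V=O(k)$ for least squares, ridge, the lasso and any nonconvex penalty. For best subset selection of $j$ covariates, $V=O(j\log(ek/j))$. Such fits can jump when one point is added.

### 2.3 Conformal Regions

For $p\in\{0,\dots,N-1\}$, the *transductive region* is
$$\mathcal C_p=\Bigl\{x:\ \bigl|\{i:\ell(\theta_x,x^i)\ge\ell(\theta_x,x)\}\bigr|\ge p+1\Bigr\},\qquad \theta_x=\theta(\mathcal D+x).$$
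The *leave-one-out region* is
$$\mathcal J_p=\Bigl\{x:\ \bigl|\{i:\ell(\theta_i,x^i)\ge\ell(\theta_i,x)\}\bigr|\ge p+1\Bigr\},\qquad \theta_i=\theta(\mathcal D-x^i).$$
The nominal level $\alpha$ corresponds to $p+1=\lfloor\alpha(N+1)\rfloor$, for which $p/N\le\alpha$. When the loss is an increasing function of the absolute residual, the jackknife+ interval contains $\mathcal J_p$ (Barber et al., 2021). Coverage bounds for $\mathcal J_p$ therefore apply to it.

The *coverage errors* are the random variables
$$\epsilon_p=1-\mu(\mathcal C_p),\qquad \epsilon_p^{\rm loo}=1-\mu(\mathcal J_p).$$
Exchangeability gives
$$\mathbb E\,\epsilon_p\le a_p:=\frac{p+1}{N+1},\tag{2}$$
with equality if ties have probability zero.

Neither region is a sublevel set of one function, so (V3) does not apply to it directly. In fact, a small VC dimension alone is not enough, as this variant of the construction of Bian and Barber shows.

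**Example 3 (A fit that is not a minimizer).** Let $\mu$ be uniform on $\mathbb R/\mathbb Z$, let $\ell(\theta,x)=-\operatorname{dist}(\theta,x)$, and let $\theta(S)$ be the sum of $S$. Then $\mathcal H$ consists of arcs. Every query point has score $-\rho$, where $\rho=\operatorname{dist}(\sum_i x^i,0)$. By Markov's inequality, $\mu(\mathcal C_p)\le 2N\rho/(p+1)$. Thus $\epsilon_p\ge1/2$ with probability at least $(p+1)/(2N)$, which does not tend to zero at a fixed nominal level.

## 3. Conformal Prediction without a Calibration Set

### 3.1 Statistical Guarantees

Different query points induce different rankings of $\mathcal X$. Minimization ties all these rankings to a single one, given by the optimal value of the objective. The inequality we use is the one behind the cyclic monotonicity of subgradients (Rockafellar, 1970).

**Lemma 1.** *For every data set $\mathcal D$, random or not, and every probability measure $\mu$,*
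$$1-\mu(\mathcal C_p)\le\sup\{\mu(H):H\in\mathcal H,\ |H\cap\mathcal D|\le p\}.$$

*Proof.* Call the supremum $\beta$, and let $\Phi(x)=\min_\theta L_{\mathcal D+x}(\theta)$. For all $x,y$,
$$\Phi(y)\le L_{\mathcal D+y}(\theta_x)=\Phi(x)-\ell(\theta_x,x)+\ell(\theta_x,y).$$
Therefore
$$\{y:\Phi(y)\ge\Phi(x)\}\subseteq H_x:=\{y:\ell(\theta_x,y)\ge\ell(\theta_x,x)\}.$$
If $x\notin\mathcal C_p$, then $H_x\in\mathcal H$ contains at most $p$ points of $\mathcal D$. Hence $T(x):=\mu\{y:\Phi(y)\ge\Phi(x)\}\le\beta$.

The function $T$ is the exact p-value of the single statistic $\Phi$ under $\mu$, so $\mu\{T\le\beta\}\le\beta$. ∎

**Theorem 2.** *For every $\mu$, $\ell$ and $R$, with probability at least $1-\delta$,*
$$\epsilon_p\le\frac pN+\sqrt{\frac pN\,\gamma}+\gamma\qquad\text{for all }p.\tag{3}$$
*Also, with probability at least $1-\delta$,*
$$\epsilon_p\le\frac pN+C\sqrt{\frac{V+\log(1/\delta)}{N}}\qquad\text{for all }p.\tag{4}$$
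*If ties have probability zero, then $\mathbb E|\epsilon_p-a_p|\le C\sqrt{V/N}$.*

*Proof.* Each set in Lemma 1 has $\hat\mu(H)\le p/N$. Inequality (3) follows from (V1) and (V3) with $g=\gamma$, and (4) follows from (V2).

Without ties, $\mathbb E\epsilon_p=a_p\ge p/N$. Hence
$$\mathbb E|\epsilon_p-a_p|=2\,\mathbb E(\epsilon_p-a_p)_+\le2\,\mathbb E\sup_{H\in\mathcal H}|\mu(H)-\hat\mu(H)|,$$
and (V2) applies again. ∎

For the reach set approximation $\mathcal C_0$, the coverage error is at most $\gamma$. Since the bounds hold for all $p$ at once, the level may be chosen after seeing the data.

If the objective is minimized only to within $\tau$, the first inequality in the proof of Lemma 1 loses $\tau$. Then (3) and (4) hold for the region defined by the comparisons $\ell(\theta_x,x^i)\ge\ell(\theta_x,x)-\tau$.

### 3.2 Removing the Factor of Two from the Jackknife+

**Theorem 3.** *For every $\mu$, $\ell$ and $R$, with probability at least $1-\delta$,*
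$$\epsilon^{\rm loo}_p\le\frac pN+13\,\lceil\log N\rceil^{3/2}\sqrt\gamma\qquad\text{for all }p.$$

The proof first orders the leave-one-out fits. A pigeonhole step, also used by Cheng et al. (2026), would then give the factor of two through Markov's inequality. We avoid that loss by covering the excluded set at every scale and applying (V3) to the differences between scales. Applying VC bounds to successively smaller sets is an idea familiar from Hanneke (2016).

*Proof.* Put $\lambda=\lceil\log N\rceil$ and $\eta=\sqrt{\lambda\gamma}$. Note that $\eta\ge2/\sqrt N$.

*Step 1: an order on the sample.* Let
$$E_i=\{y:\ell(\theta_i,y)>\ell(\theta_i,x^i)\}\in\mathcal H,\qquad \Phi_i=L_{\mathcal D-x^i}(\theta_i).$$
Relabel the sample so that $\Phi_1\le\dots\le\Phi_N$. If $x^j\in E_i$, then
$$\Phi_j\le L_{\mathcal D-x^j}(\theta_i)=\Phi_i+\ell(\theta_i,x^i)-\ell(\theta_i,x^j)<\Phi_i .$$
So $E_i$ contains no sample other than $x^1,\dots,x^{i-1}$.

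*Step 2: covers.* Fix $p$ and let $Z=\mathcal X\setminus\mathcal J_p$. A point of $Z$ belongs to all but at most $p$ of the sets $E_i$. We claim that for every $k\ge1$ there is a union $U_k$ of $\lambda2^k$ members of $\mathcal H$, with repetitions allowed, such that
$$\hat\mu(U_k)\le \frac pN+2^{-k},\qquad \mu(Z\setminus U_k)\le\frac1N.\tag{5}$$

Let $t=\lceil2^{-k}N\rceil$. If $p+t>N$, then $p/N+2^{-k}>1$ and we take $U_k=\mathcal X$.

Otherwise, each point of $Z$ lies in at least $t$ of the sets $E_1,\dots,E_{p+t}$. Draw $\lambda2^k$ of these sets independently and uniformly. Their union misses a given point of $Z$ with probability at most $(1-2^{-k})^{\lambda2^k}\le1/N$. Some draw therefore satisfies the second inequality of (5). By Step 1 the union contains at most $p+t-1$ samples, which gives the first.

*Step 3: the good event.* Put $B_0=\mathcal X$, $B_k=B_{k-1}\cap U_k$ and $A_k=B_{k-1}\setminus B_k$. The set $A_k$ is a fixed Boolean combination of $r_k=\lambda(2^{k+1}-2)$ members of $\mathcal H$. The class of all such combinations has at most $(2eN/V)^{r_kV}$ traces on $2N$ points.

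For this class, (V3) with $g=r_k\gamma$ fails with probability at most $8(\delta/16)^{r_k}$. These probabilities sum to less than $\delta$. Since $r_k\gamma\le2^{k+1}\eta^2$, with probability at least $1-\delta$ we have, for all $k$ and $p$,
$$\hat\mu(A_k)-\mu(A_k)\le\sqrt{2^{k+1}\eta^2\mu(A_k)}+2^{k+1}\eta^2.\tag{6}$$

*Step 4: induction over the scales.* Let $m\ge0$ be the largest integer with $4m\eta\le2^{-m}$. If $m\geq1$, then $2^m\le\sqrt N/8$. In all cases $m+1\le\lambda$.

We may assume that $\mu(Z)>(p+m)/N$, since otherwise the bound holds. Then (5) gives $\mu(B_k)\ge p/N$ for all $k\le m$.

Let $e_k=\mu(B_k)-\hat\mu(B_k)$. We show that $e_k\le4k\eta$ for $k\le m$. We have $e_0=0$. If the claim holds for $k-1$, then $e_{k-1}\le4m\eta\le2^{-k}$, and so
$$\mu(A_k)=\mu(B_{k-1})-\mu(B_k)\le\Bigl(\frac pN+2^{1-k}+e_{k-1}\Bigr)-\frac pN\le3\cdot2^{-k}.$$
Since $2^k\eta\le1/4$, inequality (6) gives
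$$e_k-e_{k-1}=\hat\mu(A_k)-\mu(A_k)\le\sqrt6\,\eta+\eta/2\le4\eta .$$
This proves the claim.

By the maximality of $m$, we have $2^{-m}<8(m+1)\eta$. Hence
$$\mu(Z)\le\mu(B_m)+\frac mN\le\frac pN+2^{-m}+4m\eta+\frac mN\le\frac pN+13(m+1)\eta\le\frac pN+13\lambda\eta.\qquad∎$$

### 3.3 Sharpness

Markov's inequality applied to (2) bounds the failure probability, and so does Lemma 1. For a finite parameter set, the smaller of these two bounds is correct up to a constant.

**Theorem 4.** *Let $K\ge1$, $0\le p<N$ and $0<\epsilon\le1/2$. Put $b=\mathbb P(\mathrm{Bin}(N,\epsilon)\le p)$ and*
$$\pi=\min\{1,\ a_p/\epsilon,\ Kb\}.$$
*Whenever $|\Theta|\le K$, we have $\mathbb P(\epsilon_p\ge\epsilon)\le\pi$. Conversely, there is a problem with $|\Theta|\le K$, a $\{0,1\}$-valued loss and no penalty, for which*
$$\mathbb P\bigl(\epsilon_p\ge\epsilon\ \text{ and }\ \epsilon_p^{\rm loo}\ge\epsilon\bigr)\ge\pi/12.$$

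*Proof.* For a fixed $\theta$, the largest superlevel set with at most $p$ samples is the complement of a split conformal region. Its mass is stochastically dominated by the $(p+1)$-th smallest of $N$ uniform variables (Vovk, 2012). So it is at least $\epsilon$ with probability at most $b$. Lemma 1 and a union bound give the term $Kb$, and (2) gives the term $a_p/\epsilon$.

For the converse, let $b'=\mathbb P(\mathrm{Bin}(N,\epsilon)\le p+1)$ and $k=\min\{K,\lceil1/(2b')\rceil\}$. Let $x\in\{0,1\}^k$ have independent Bernoulli($\epsilon$) coordinates. Take $\Theta=\{1,\dots,k\}$ and $\ell(\theta,x)=x_\theta$. The totals $L_{\mathcal D}(\theta)$ are independent binomial variables.

Suppose that one total, say that of $\theta^*$, is at most $p$, and that all others are at least $p+2$. Then $\theta^*$ remains the unique minimizer after any one insertion or deletion. Every $x$ with $x_{\theta^*}=1$ is excluded from both regions, so both errors are at least $\epsilon$.

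Since $(k-1)b'\le1/2$, this event has probability
$$kb(1-b')^{k-1}\ge\frac{kb}2\ge\frac12\min\Bigl\{Kb,\frac b{2b'}\Bigr\}.$$
Finally, the ratio of consecutive binomial probabilities gives
$$\frac{b'}b\le1+\frac{(N-p)\epsilon}{(p+1)(1-\epsilon)}\le3\max\{1,\epsilon/a_p\}.\qquad∎$$

In this example $\mathcal H$ has at most $K+2$ members. For $2\le V\le N$ we may therefore take $K=2^V-2$. Choose $\epsilon=1/2$ and $p=\lfloor N/2-c\sqrt{VN}\rfloor$ with $c$ small. The standard estimate
$$\mathbb P(\mathrm{Bin}(N,1/2)\le N/2-t)\ge ce^{-Ct^2/N},\qquad 0\le t\le N/4,$$
shows that $\pi$ is bounded below by a constant. With constant probability, both errors then exceed $p/N$ by $c\sqrt{V/N}$. So (4) has the optimal rate, and Theorem 3 is optimal up to logarithms.

## 4. Robustness to Outliers

Tebjou et al. (2023, Section 4) allow outliers in a calibration set, for a nonconformity function that was fitted beforehand. Because Lemma 1 is deterministic, the outliers may also enter the fit and depend on the inliers.

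**Theorem 5.** *Let $\mathcal D_0$ be an i.i.d. sample of size $N$ from $\mu$. An adversary who sees $\mathcal D_0$ deletes at most $q$ points and inserts finitely many arbitrary points. Let $\mathcal C_p$ be computed from the resulting data set $\mathcal D$. Then (3) and (4) hold with $p+q$ in place of $p$ on their right-hand sides. If $|\Theta|\le K$, then for $\epsilon\in(0,1)$,*
$$\mathbb P(\epsilon_p\ge\epsilon)\le K\,\mathbb P(\mathrm{Bin}(N,\epsilon)\le p+q).$$

*Proof.* A set with at most $p$ points of $\mathcal D$ contains at most $p+q$ points of $\mathcal D_0$. Lemma 1 gives
$$\epsilon_p\le\sup\{\mu(H):H\in\mathcal H,\ |H\cap\mathcal D_0|\le p+q\}.$$
The right-hand side depends only on $\mathcal D_0$, and it was bounded in the proofs of Theorems 2 and 4. ∎

With $K=1$ and $q=0$, we recover the binomial bound of Tebjou et al.

## 5. Sample Size for Christoffel Functions

We return to Example 1. Throughout this section, $\mu$ has a Lebesgue density, which need not be bounded. Then $M_S$ is almost surely invertible for $|S|\ge s$.

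Theorem 2 certifies the transductive region once $N\gg s(2d)$. For fixed $d$ and large $n$, this is of order $s^2$. We now show that the transductive region needs far fewer samples, and that the plug-in set does not share this advantage.

### 5.1 Beyond the VC Bound

The matrix determinant lemma gives, for $x\in S$,
$$1-g_S(x)=\frac{\det M_{S-x}}{\det M_S}.\tag{7}$$
For $S=B+x+y$ with $M_B$ invertible, it also gives $\det M_{S-x}=(1+g_B(y))\det M_B$. Hence
$$g_S(x)>g_S(y)\iff g_B(x)>g_B(y).\tag{8}$$
In particular, $\mathcal C_p=\mathcal J_p$ for $N>s$. Ties have probability zero, since $g_B$ is a nonconstant polynomial.

The difference $g_B(x)-g_B(y)$ can be arbitrarily small. Nevertheless, an additional sample rarely changes its sign. The proof adapts the classical bound on the total influence of unate Boolean functions (O'Donnell, 2014). Here the direction of influence depends on the data, but only through a class of VC dimension $O(s)$.

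**Lemma 6.** *Let $x,y,z^1,z^2,\dots$ be i.i.d. with law $\mu$, and let $B_m=\{z^1,\dots,z^m\}$. Put $F_m=\mathbf 1\{g_{B_m}(x)>g_{B_m}(y)\}$ and $\varphi_m=\mathbb P(F_m\ne F_{m+1})$. For $m_0\ge s$ and $L\geq1$,*
$$\sum_{m=m_0}^{m_0+L-1}\varphi_m\le2+CL\sqrt{s/m_0}.$$

*Proof.* Write $M_m=M_{B_m}$, $u=v(x)-v(y)$ and $w=v(x)+v(y)$. Then $F_m=\mathbf 1\{u^\top M_m^{-1}w>0\}$. Define
$$\sigma_m(z)=\operatorname{sgn}\bigl(u^\top M_m^{-1}v(z)\bigr)\operatorname{sgn}\bigl(w^\top M_m^{-1}v(z)\bigr).$$
For $z=z^{m+1}$, the Sherman–Morrison formula gives
$$u^\top M_{m+1}^{-1}w=u^\top M_m^{-1}w-\frac{(u^\top M_m^{-1}v(z))(w^\top M_m^{-1}v(z))}{1+g_{B_m}(z)},\qquad M_{m+1}^{-1}v(z)=\frac{M_m^{-1}v(z)}{1+g_{B_m}(z)}.$$
The first identity shows that $|F_m-F_{m+1}|=\sigma_m(z)(F_m-F_{m+1})$. The second shows that $\sigma_{m+1}(z)=\sigma_m(z)$. Hence
$$\varphi_m=\mathbb E[F_m\,\sigma_m(z^{m+1})]-\mathbb E[F_{m+1}\,\sigma_{m+1}(z^{m+1})].$$

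The first term equals $\Psi_m:=\mathbb E[F_m\int\sigma_m\,d\mu]\in[-1,1]$. By symmetry in $z^1,\dots,z^{m+1}$, the second term equals
$$\mathbb E\Bigl[F_{m+1}\,\frac1{m+1}\sum_{i=1}^{m+1}\sigma_{m+1}(z^i)\Bigr].$$
As subsets of the feature space $\mathbb R^s$, the sets $\{\sigma_{m+1}=1\}$ and $\{\sigma_{m+1}=-1\}$ are unions of two intersections of two half-spaces. Such sets form a class of VC dimension $O(s)$. By (V2), the second term is at least $\Psi_{m+1}-C\sqrt{s/m}$.

Thus $\varphi_m\le\Psi_m-\Psi_{m+1}+C\sqrt{s/m}$, and the sum telescopes. ∎

Let $\Delta_N=\max_p|\epsilon_p-a_p|$ be the largest deviation from the nominal level, over all levels, at sample size $N$.

**Theorem 7.** *For all $n$ and $d$, every $\mu$ with a density, $N_0>s$ and $L\geq1$,*
$$\frac1L\sum_{N=N_0}^{N_0+L-1}\mathbb E\,\Delta_N^3\le C\sqrt{\frac s{N_0}}+\frac6L .$$

*Proof.* Fix $N>s$ and draw two independent query points $x,x'$. Let $T$ be the rank of $x$ in $\mathcal D+x$, in decreasing order of score, and define $T'$ likewise. Then $\epsilon_p=\mathbb P(T\le p+1\mid\mathcal D)$, and $T,T'$ are i.i.d. given $\mathcal D$. Since $\mathbb E\epsilon_p=a_p$,
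$$\mathbb E|T-T'|=2\sum_{p=0}^{N-1}\mathbb E[\epsilon_p(1-\epsilon_p)]=\frac{N(N+2)}{3(N+1)}-2\sum_p\operatorname{Var}\epsilon_p .\tag{9}$$

Let $Q,Q'$ be the ranks of $x,x'$ in $\mathcal D+x+x'$. They form a uniform pair of distinct elements of $\{1,\dots,N+2\}$, so $\mathbb E|Q-Q'|=(N+3)/3$.

By (8), inserting $x'$ changes the comparison of $x$ with a given $x^i$ with probability $\varphi_{N-1}$. The same holds with $x$ and $x'$ exchanged. The comparison of $x$ with $x'$ contributes $\pm1$ to $Q-Q'$. Hence
$$\mathbb E|T-T'|\ge\frac N3-2N\varphi_{N-1}.$$
Together with (9), this gives $\sum_p\operatorname{Var}\epsilon_p\le\frac16+N\varphi_{N-1}$.

The sequence $\epsilon_p$ is nondecreasing and lies in $[0,1]$, while $a_p$ has steps $1/(N+1)$. Start at a level where $\Delta_N$ is attained, and move up if the deviation is positive and down if it is negative. This shows that
$$\sum_p(\epsilon_p-a_p)^2\ge\sum_{j\ge0}\Bigl(\Delta_N-\frac j{N+1}\Bigr)_+^2\ge\frac{N+1}3\,\Delta_N^3 .$$
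So $\mathbb E\Delta_N^3\le3\varphi_{N-1}+1/(2N)$. Averaging over $N$ and applying Lemma 6 completes the proof. ∎

A window of $L=\lceil\sqrt{N_0/s}\rceil$ sample sizes already gives the bound $C\sqrt{s/N_0}$. We have not proved this bound for each individual $N$.

### 5.2 Lower Bounds

The condition $N\gg s$ cannot be dropped. Below the scale $s/N$, Markov's inequality applied to (2) is tight up to a constant. Aden-Ali et al. (2023) found a similar phenomenon for the one-inclusion graph algorithm.

**Proposition 8.** *Let $d=1$, so that $s=n+1$. Let $N\ge s$, $0\le p<N$ and $0<4\epsilon N\le n-1$. There is a measure $\mu$ with a density such that*
$$\mathbb P(\epsilon_p>\epsilon)\ge10^{-4}\min\Bigl\{1,\frac{p+1}{\epsilon N}\Bigr\}.$$
*For given $n$ and $\epsilon$, one measure works for all admissible pairs $(N,p)$.*

*Proof.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and let $\eta>0$. With probability $2\epsilon$, a state is *wide* and equals $(\eta\xi_1,\eta^2\xi_2,\dots,\eta^n\xi_n)$. Otherwise it is *narrow* and equals $\eta^{n+1}\xi$. We keep the types and the Gaussian vectors fixed and let $\eta\to0$.

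*Step 1: the limiting comparisons.* Let $S$ have $N$ points, of which $m\le n$ are wide. By the Cauchy–Binet formula, $\det M_S$ is the sum of the squared $s\times s$ minors of the matrix with columns $v(x)=(1,x)$.

In the expansion of a minor, assigning coordinate $k$ to a wide point rather than a narrow one lowers the exponent of $\eta$ by $n+1-k$. The leading terms therefore assign coordinates $1,\dots,m$ to the wide points. Hence
$$\det M_S=\eta^{2e(m)}\bigl(W\det(Y)^2+o(1)\bigr),\qquad e(m)=n(n+1)-\sum_{k=1}^m(n+1-k).$$
Here the columns of the $m\times m$ matrix $Y$ are the first $m$ Gaussian coordinates of the wide points. The factor $W$ is almost surely positive and depends only on $m$ and the narrow points.

By (7), a query point $x$ scores strictly above $x^i$ exactly when $\det M_{\mathcal D+x-x^i}>\det M_{\mathcal D}$. Let $m$ and $Y$ now refer to $\mathcal D$. By Markov's inequality, $m\le4\epsilon N\le n-1$ with probability at least $1/2$. Condition on the types and assume this bound.

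Let $x$ be wide, and let $y$ be its first $m$ Gaussian coordinates. Since $e(m+1)<e(m)$, the point $x$ scores above every narrow sample for small $\eta$. By Cramer's rule, it also scores above the $i$-th wide sample for small $\eta$ if $|(Y^{-1}y)_i|>1$. So $x$ is eventually excluded from $\mathcal C_p$ if
$$J:=\bigl|\{i:|(Y^{-1}y)_i|\le1\}\bigr|\le p .$$
If $m=0$, every wide point is eventually excluded. From now on let $m\geq1$.

*Step 2: nearly singular samples.* Let $y_1,\dots,y_m$ be the columns of $Y$, and let $\nu$ be a unit normal to $y_1,\dots,y_{m-1}$, chosen as a function of these vectors. Write
$$y_m=h\nu+\sum_{i<m}b_iy_i,\qquad y=h'\nu+\sum_{i<m}b_i'y_i .$$
Then $Y^{-1}y=(b'-(h'/h)b,\ h'/h)$.

Given $y_1,\dots,y_{m-1}$, the variables $h,h',b,b'$ are independent. The first two are standard Gaussian, and the last two have the same centred Gaussian law. So, given $h$ and $h'$, the $i$-th coordinate of $Y^{-1}y$ has the law of $\sqrt{1+(h'/h)^2}\,b_i$, for $i<m$.

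The variable $b_i$ is a standard Gaussian divided by the distance from $y_i$ to the span of the other $m-2$ vectors. That distance is an independent $\chi_2$ variable, so $b_i$ has density at most $\mathbb E\chi_2/\sqrt{2\pi}=1/2$. Therefore
$$\mathbb P\bigl(|(Y^{-1}y)_i|\le1\mid h,h'\bigr)\le|h/h'|,$$
and this bound is also true for $i=m$.

Put $t=\min\{1,(p+1)/(100m)\}$. On the event $|h|\le t$,
$$\mathbb P(J>p\mid h)\le\mathbb P(|h'|\le0.1)+\frac{10mt}{p+1}\le0.18 .$$
Also $\mathbb P(|h|\le t)\ge0.48\,t$. By Markov's inequality, $\mathbb P(J\le p\mid Y)>1/2$ with probability at least $0.64\cdot0.48\,t\ge t/4$.

*Step 3: passing to the limit.* On that event, Fatou's lemma gives $\liminf_{\eta\to0}\epsilon_p>2\epsilon\cdot\frac12=\epsilon$. A second application gives
$$\liminf_{\eta\to0}\mathbb P(\epsilon_p>\epsilon)\ge\frac18\min\Bigl\{1,\frac{p+1}{400\,\epsilon N}\Bigr\}.$$
There are finitely many admissible pairs $(N,p)$, so a sufficiently small $\eta$ works for all of them. ∎

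Tebjou et al. (2023, Section 3.2) assert that $\mathbb P(\epsilon_0>\epsilon)\le(1-\epsilon)^N$ for the transductive region. For $n=81$, $d=1$, $N\ge82$ and $\epsilon=20/N$, this would be at most $e^{-20}$. Proposition 8 gives at least $5\cdot10^{-6}$, so the assertion is false. Their bound with a calibration set is unaffected.

Proposition 8 also identifies the threshold. Suppose that $\kappa N_0\le s<N_0$ for a fixed $\kappa>0$, with $s\geq4$. Take $\epsilon=\kappa/16$ and $p=\lfloor\epsilon N/2\rfloor$. For every $N\in[N_0,2N_0]$, we obtain $\Delta_N\ge\epsilon/2-1/N$ with probability at least $5\cdot10^{-5}$. Combining this with Theorem 7, in degree one and as $N_0\to\infty$ with $s<N_0$,
$$\sup_\mu\ \frac1{N_0}\sum_{N=N_0}^{2N_0-1}\mathbb E\,\Delta_N\to0\quad\iff\quad \frac s{N_0}\to0 .$$

In contrast, the plug-in set can fail completely until $N$ is nearly $s^2$.

**Proposition 9.** *Let $d=1$ and $Cs\le N\le cs^2/\log^2s$. There is a measure $\mu$ with a density for which the set (1) satisfies $\mathbb E\,\mu(\hat S)\le1/N$.*

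*Proof.* First let $\mu$ be uniform on $\{-1,1\}^n$. Changing the sign of a feature vector changes no score. We may therefore take the feature vectors $v_1,\dots,v_N$ of the sample and $v_0$ of the query to be uniform on $\{-1,1\}^s$.

Put $M_0=M_{\mathcal D}$, and $M_i=M_0-v_iv_i^\top$ for $i\ge1$. Each $M_i$ is independent of $v_i$. Let $g_i=v_i^\top M_i^{-1}v_i$.

With probability at least $1-2(N+1)e^{-s}$, we have $\|M_i-NI\|\le C\sqrt{sN}\le N/2$ for all $i$ (Vershynin, 2018, Thm. 4.6.1). In that case
$$\|M_i^{-1}-I/N\|_F\le\frac{Cs}{N^{3/2}},\qquad \frac{2s}{3N}\le g_i\le1,\qquad \operatorname{tr}M_i^{-1}-\operatorname{tr}M_0^{-1}\le\frac{4s}{N^2},$$
where the last bound follows from the Sherman–Morrison formula.

The Hanson–Wright inequality states that $\mathbb P(|v_i^\top Av_i-\operatorname{tr}A|>t\|A\|_F)\le2e^{-ct}$ for a fixed matrix $A$ and $t\ge1$ (Vershynin, 2018, Thm. 6.2.1). Apply it conditionally on $M_i$, with $A=M_i^{-1}-I/N$, and use $v_i^\top v_i=s$. Outside a further event of probability $(N+1)N^{-3}$,
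$$|g_i-\operatorname{tr}M_i^{-1}|\le CsN^{-3/2}\log N\qquad\text{for all }i.$$

The query has score $g_0$. The $i$-th sample has score $g_i/(1+g_i)\le g_i-g_i^2/2$. The query therefore exceeds every sample by at least
$$\frac{2s^2}{9N^2}-\frac{4s}{N^2}-\frac{Cs\log N}{N^{3/2}}.$$
The assumed range of $N$ forces $s$ to be large. In that range this quantity is positive, and the total failure probability is less than $1/N$.

These are strict inequalities on finitely many configurations. They persist when each point of the cube is spread uniformly over a sufficiently small ball, which gives a measure with a density. ∎

## 6. Conclusion

For empirical risk minimizers, the VC dimension certifies full conformal prediction and the jackknife+ at their nominal level, conditionally on the sample. The rate is optimal for the former and optimal up to logarithms for the latter, and no stability is needed. For Christoffel reach sets, this gives the transductive construction a valid PAC guarantee. In high dimension, refitting also reduces the required sample size from nearly quadratic to linear in the number of monomials, on average over sample sizes.

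The general results require that the nonconformity function order points as the training loss does. They do not cover local minimizers. For Christoffel functions, it remains open whether Theorem 7 holds at every single sample size, and whether the lower bounds extend to every degree.
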